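# Minimax Coverage Accuracy for the Optimal Value in Smooth, Strongly Convex Zeroth-Order Simulation Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate a central limit theorem (CLT) for an optimal objective value can be when it is built from $T$ adaptive noisy function evaluations. We take the worst case, in fixed dimension, over strongly convex objectives with a Lipschitz Hessian and an interior minimizer, under Gaussian noise of known variance. If the estimator is normalized by the standard error of an oracle that knows the minimizer, the best Berry–Esseen rate has exact order $T^{-1/7}$. The best mean squared error is that of an oracle that has lost order $T^{6/7}$ samples. If the standard error may be larger by a factor $1+O(1/\log T)$, the best rate becomes $T^{-1/2}$ and the best two-sided coverage error becomes $T^{-1}$, both up to logarithmic factors. We determine the corresponding rates for every Hölder smoothness $\beta>2$. The upper bounds $T^{-1/7}$ and $T^{-1/2}$ also hold for sub-Gaussian noise with an unknown, positive, Lipschitz standard deviation.

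## 1. Introduction

We consider a simulation model whose expected outcome $\mu(\theta)$ is observed only through noisy evaluations. After $T$ evaluations, the user wants a confidence interval for the optimal value $\mu^*=\mu(\theta^*)$. In an A/B test with a tunable treatment, for example, a lower confidence bound decides whether the tuned treatment clears a threshold. An error in coverage is then an error in the level of the test.

Wu et al. (2022) give a four-point algorithm for strongly convex objectives with three derivatives. Its estimator satisfies a CLT with vanishing bias and variance $\sigma^2(\theta^*)(k^2+1)^2/(k^2-1)^2$, where $k$ is a tuning parameter. Their benchmark is the oracle that spends all $T$ samples at $\theta^*$. Their proof bounds the standardized bias by $O(T^{1/2-3\nu}+T^{-1/2+2\nu})$, where $\nu$ sets the finite-difference width. This is at best $O(T^{-1/10})$. The usual interval for a sample mean, by comparison, has coverage error $O(T^{-1/2})$ on one side and $O(T^{-1})$ on two sides, under standard conditions (Hall 1992).

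We determine how far this can be improved by any adaptive procedure. For three derivatives and Gaussian noise of known variance, the worst-case results are as follows.

1. With the oracle's standard error, the smallest distance to the normal law has order $T^{-1/7}$. Every interval of the oracle's length undercovers by at least this order. In mean squared error, not knowing $\theta^*$ costs order $T^{6/7}$ samples.

2. An asymptotically negligible increase in the standard error restores the classical orders $T^{-1/2}$ and $T^{-1}$, up to logarithms. The same algorithm locates $\theta^*$ at rate $T^{-1/3}$, up to logarithms.

3. For smoothness $\beta>2$, these two orders become $T^{-(\beta-2)/2}$ and $T^{-(\beta-2)}$. The first is optimal among $\sqrt T$-consistent confidence bounds, and the second among intervals of nearly oracle length. Three derivatives are thus the threshold for classical coverage accuracy.

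### 1.1. Connections to Literature

The optimal value can be estimated at rate $T^{-1/2}$ under adaptive sampling; see Mokkadem and Pelletier (2007), Belitser et al. (2012) and Akhavan et al. (2020). The closest work is Wu et al. (2022) and its sequel, Lian et al. (2025). The latter bounds the coverage error of particular online estimators by a squared standardized bias plus a martingale Berry–Esseen term. We know of no earlier minimax result on coverage error or second-order risk for this problem.

This work also draws on zeroth-order optimization. The optimal search rate goes back to Fabian (1967) and Polyak and Tsybakov (1990), and Zhang et al. (2026) settle its dependence on dimension. Our pilot search is a standard way to attain it.

Several of our tools come from elsewhere. Measuring loss in samples is the deficiency of Hodges and Lehmann (1970); see Dalalyan et al. (2006) for second-order efficiency in a semiparametric model. Algorithm 1 uses the randomized telescoping of McLeish (2011) and Rhee and Glynn (2015). Blanchet et al. (2019) apply that idea to optimal values when whole sample functions are observed. Asi et al. (2021) apply it to minimizers with stochastic gradients, and our extrapolated evaluation point resembles their estimator.

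Algorithm 2 uses a higher-order expansion around a pilot estimate, as in Robins et al. (2008), with the sparse truncation of Smolyak (1963). Its last step combines an unbiased exponential series (Bhanot and Kennedy 1985) with rejection sampling toward a Gaussian law, as in Brennan et al. (2018). Theorem 4 uses higher likelihood derivatives in the manner of Bhattacharyya (1946), and the length identity of Pratt (1961).

**Organization.** Section 2 gives the model and two algorithms. Section 3 states the upper and lower bounds, and Section 4 concludes. All proofs are in the Appendix.

## 2. Problem Setting and Algorithms

### 2.1. Problem setting

As in Wu et al. (2022), a query at $\theta\in\Theta=[0,1]^d$ returns a fresh copy of
$$Y(\theta)=\mu(\theta)+\sigma(\theta)\epsilon_\theta,\qquad \mathbb E\epsilon_\theta=0,\quad \mathbb E\epsilon_\theta^2=1 .$$

**Feasible procedures.** A procedure makes $T$ queries. Each query and the final output may depend on all earlier observations and on an independent random seed.

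**Criteria.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For a level $\alpha\in(0,1)$, put $z=\Phi^{-1}(1-\alpha/2)$. Besides coverage and mean squared error, we use
$$d_K(X)=\sup_y|\mathbb P(X\le y)-\Phi(y)|.$$

**Notation.** The algorithms know the smoothness $\beta>2$ and the constants $\gamma,L$ of Assumption 1 below. Put
$$q=\beta-1,\qquad \ell=\lceil\beta\rceil-1,\qquad \Theta_0=[\tfrac14,\tfrac34]^d,\qquad \varepsilon_T=T^{-\frac{\beta-2}{3\beta-2}} .$$
Constants $c,C>0$ may depend on $d$, $\alpha$ and the quantities in the assumptions, but not on $T$, $\mu$ or the procedure. The symbol $\widetilde O$ hides a fixed power of $\log T$. A quantity is *negligible* if it is $O(T^{-k})$ for every $k$.

### 2.2. Two algorithms

**Finite differences.** Multi-indices $a$ range over $1\le|a|\le\ell$. Write $v_a(\theta)=\partial^a\mu(\theta)/a!$, and $P_v(x)=\sum_av_ax^a$ for a coefficient vector $v$.

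Let $\mathcal G=\{0,1/\ell,\dots,1\}^d$. Lagrange interpolation gives weights $W_a$ such that $\sum_{y\in\mathcal G}W_a(y)P(y)$ is the coefficient of $x^a$ in $P$ whenever $\deg P\le\ell$. For $\theta\in\Theta_0$ and $h\le1/4$, we estimate $v_a(\theta)$ by
$$\hat D_a(\theta;h,m)=h^{-|a|}\sum_{y\in\mathcal G}W_a(y)\,\bar Y_m(\theta+hy),$$
where each $\bar Y_m$ averages $m$ fresh samples. Set $h(m)=\frac14m^{-1/(2\beta)}$.

**The routine Pilot$(m)$.** Let $\rho=1-\gamma/(dL)$ and $k=\lceil\log m/\log(1/\rho)\rceil$. From the center of $\Theta$, take $k$ gradient steps of size $1/(dL)$, each projected onto $\Theta_0$. Step $t$ estimates the gradient by $(\hat D_a(\cdot\,;h(n_t),n_t))_{|a|=1}$, where $n_t=\lceil m\rho^{k-t}\rceil$. Return the last iterate $\hat\theta$ and the coefficients $\tilde v_a=\hat D_a(\hat\theta;h(m),m)$.

Averaging further samples at $\hat\theta$ overestimates $\mu^*$ by the gap $\mu(\hat\theta)-\mu^*$. The first algorithm usually runs a short search. Occasionally it runs a longer one and overcorrects, so that the gaps nearly cancel on average. It overcorrects by moving the evaluation point, which leaves the weight on the main sample equal to one.

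Let $m_j=2^j\lceil\varepsilon_TT\rceil$ and $h_j=h(m_j)$. Let $J$ be the least integer with $2^{-Jq/\beta}\le\sqrt{\varepsilon_T}$. Fix $\nu\in(1,2q/\beta)$, take probabilities $\pi_j\propto2^{-\nu j}$ on $\{0,\dots,J\}$, and put $\lambda_j=\pi_j^{-1}\sum_{i<j}\pi_i$.

> **Algorithm 1 (oracle standard error).**
>
> 1. Draw $j$ from $\pi$ and obtain $(\hat\theta,\tilde v)$ from Pilot$(m_j)$.
> 2. If $j\ge1$, obtain a point $\theta'$ from an independent run of Pilot$(m_{j-1})$. Otherwise set $\theta'=\hat\theta$.
> 3. If $(1+\lambda_j)\|\hat\theta-\theta'\|>h_j$, reset $\theta'=\hat\theta$.
> 4. Spend the remaining $N$ samples at $x=\hat\theta+\lambda_j(\hat\theta-\theta')$, with mean $\bar Y$.
> 5. Output $\hat\mu=\bar Y-P_{\tilde v}(x-\hat\theta)-\lambda_jP_{\tilde v}(\theta'-\hat\theta)$.

The second algorithm builds an estimator of the gap with very small bias. The law of that estimator depends on the unknown objective, so subtracting it directly could spoil coverage. We instead use copies of it to simulate a Gaussian variable with nearly the same mean and a known variance.

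Let $\mathcal K$ be the compact convex set of vectors $v$ with zero linear part, $\max_a|v_a|\le L$ and $\nabla^2P_v(0)\succeq\gamma I_d$. For $v$ near $\mathcal K$, let $\Psi(v)$ be the local minimum value of $P_v$ near the origin. Let $\mathcal A$ be the set of tuples $(a_1,\dots,a_k)$ with $2\le k\le\ell+1$ and $\sum_r|a_r|\le2k-2$. Set
$$\Lambda=\lceil\log T\rceil,\qquad m=\lfloor T/\Lambda^{\ell+5}\rfloor,\qquad h=h(m),\qquad s_0=(T\Lambda)^{-1/2},$$
and let $I$ be the largest integer with $2^Ih^{\beta-2}\le\Lambda^{-3\ell-6}$.

Given $\hat\theta$ and $\bar v\in\mathcal K$, define
$$\hat\Delta_{a,0}=\hat D_a(\hat\theta;h,m)-\bar v_a,\qquad \hat\Delta_{a,i}=\hat D_a(\hat\theta;2^{-i}h,m)-\hat D_a(\hat\theta;2^{1-i}h,m)\quad(i\ge1),$$
$$\hat g=-\sum_{(a_1,\dots,a_k)\in\mathcal A}\frac{\partial_{a_1}\cdots\partial_{a_k}\Psi(\bar v)}{k!}\sum_{i_1+\dots+i_k\le I}\ \prod_{r=1}^k\hat\Delta_{a_r,i_r}.\tag{1}$$
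Here $\partial_a=\partial/\partial v_a$, and every factor in every product uses fresh samples.

> **Algorithm 2 (slightly enlarged standard error).**
>
> 1. Obtain $(\hat\theta,\tilde v)$ from Pilot$(m)$. Let $\bar v$ be the Euclidean projection of $\tilde v$ onto $\mathcal K$.
> 2. Generate $\Lambda^3$ conditionally independent copies of $\hat g/s_0$ and clip each to $[-\frac1{2\Lambda},\frac1{2\Lambda}]$. Divide them into $\Lambda^2$ batches of size $\Lambda$.
> 3. For each batch $X_1,\dots,X_\Lambda$, draw a standard normal $y$ conditioned on $|y|\le\Lambda$. Accept it with probability $\frac12\sum_{k=0}^\Lambda y^kX_1\cdots X_k/k!$. Let $Z$ be the first accepted value, or $0$ if there is none.
> 4. Spend the remaining $N$ samples at $\hat\theta$, with mean $\bar Y$ and sample variance $\hat\sigma^2$.
> 5. Output $\hat\theta$, $\hat\mu=\bar Y-s_0Z$ and $\widehat{\mathrm{se}}=(\hat\sigma^2/N+s_0^2)^{1/2}$.

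### 2.3. Comparison with search-then-evaluate

A search with $m$ samples leaves a gap of order $m^{-q/\beta}$, and no search does better in the worst case (Polyak and Tsybakov 1990). Averaging the remaining samples gives a standardized bias of order $\sqrt T\,m^{-q/\beta}$ and a relative variance excess of order $m/T$. For $\beta=3$, optimizing $m$ gives the middle column below. The last two rows ignore logarithms.

| Criterion | Search-then-evaluate bound | Minimax order |
|---|---|---|
| $d_K$, oracle standard error | $T^{-1/10}$ | $T^{-1/7}$ |
| $d_K$, slightly enlarged standard error | $T^{-1/6}$ | $T^{-1/2}$ |
| Two-sided coverage error, slightly enlarged length | $T^{-1/3}$ | $T^{-1}$ |

## 3. Theory

**Assumption 1.** *Fix $\beta>2$ and $0<\gamma<1<L$. The objective belongs to the class $\mathcal F$ of $\ell$ times continuously differentiable functions on $\Theta$ such that:*

- *the partial derivatives of orders $2,\dots,\ell$ are bounded by $L$;*
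- *those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$;*
- *$\nabla^2\mu\succeq\gamma I_d$, and $\theta^*\in\Theta_0$.*

**Assumption 2.** *The function $\sigma(\cdot)$ is positive and Lipschitz, and $\mathbb Ee^{t\epsilon_\theta}\le e^{Kt^2}$ for some $K$ and all $t,\theta$.*

**Assumption 2′.** *The noise is standard normal, and $\sigma(\cdot)\equiv\sigma>0$ is known.*

An objective of the kind considered by Wu et al. (2022), with its minimizer in $\Theta_0$, lies in $\mathcal F$ for $\beta=3$ and suitable $\gamma,L$. Assumption 2 is stronger than their noise conditions. Assumption 2′ is a special case of both.

We begin with the oracle's standard error.

**Theorem 1.** *Under Assumptions 1 and 2, for all large $T$ and all $\mu\in\mathcal F$, Algorithm 1 satisfies*
$$d_K\Big(\frac{\sqrt T(\hat\mu-\mu^*)}{\sigma(\theta^*)}\Big)\le C\varepsilon_T,\qquad \mathbb E(\hat\mu-\mu^*)^2\le\frac{\sigma^2(\theta^*)}T(1+C\varepsilon_T).$$

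**Theorem 2.** *Under Assumptions 1 and 2′, for all large $T$, every procedure satisfies*
$$\inf_{\mu\in\mathcal F}\mathbb P\Big(|\hat\mu-\mu^*|\le\frac{z\sigma}{\sqrt T}\Big)\le1-\alpha-c\varepsilon_T,\qquad \sup_{\mu\in\mathcal F}\mathbb E(\hat\mu-\mu^*)^2\ge\frac{\sigma^2}T(1+c\varepsilon_T).$$
*In particular, $\sup_{\mu\in\mathcal F}d_K(\sqrt T(\hat\mu-\mu^*)/\sigma)\ge c\varepsilon_T/2$.*

**Remark 1.** Under Assumption 2′, the minimax mean squared error is therefore $\sigma^2/(T-D_T)$ with $D_T\asymp T^{2\beta/(3\beta-2)}$. Reusing the search samples for inference cannot reduce this order.

We next allow a slightly larger standard error.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 2 has the following properties, uniformly over $\mathcal F$.*

*(a) $\mathbb E\|\hat\theta-\theta^*\|=\widetilde O(T^{-(\beta-1)/(2\beta)})$. Outside an event of negligible probability, $\sqrt T\,\widehat{\mathrm{se}}=\sigma(\theta^*)+O(1/\log T)$.*

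*(b) $d_K\big((\hat\mu-\mu^*)/\widehat{\mathrm{se}}\big)=\widetilde O\big(T^{-(\beta-2)/2}+T^{-1/2}\big)$.*

*(c) Under Assumption 2′, let $\mathrm{se}=(\sigma^2/N+s_0^2)^{1/2}=\sigma T^{-1/2}(1+O(1/\log T))$. Then*
$$d_K\Big(\frac{\hat\mu-\mu^*}{\mathrm{se}}\Big)=\widetilde O\big(T^{-(\beta-2)/2}\big),\qquad \mathbb P\big(|\hat\mu-\mu^*|\le z\,\mathrm{se}\big)=1-\alpha+\widetilde O\big(T^{-(\beta-2)}\big).$$

**Theorem 4.** *Suppose Assumptions 1 and 2′ hold.*

*(a) For each $M>0$ there is $c_M>0$ such that the following holds for all large $T$. If a statistic $\hat\mu_-$ satisfies $\mathbb P(|\hat\mu_--\mu^*|\le M\sigma/\sqrt T)\ge1/2$ for all $\mu\in\mathcal F$, then*
$$\sup_{\mu\in\mathcal F}\big|\mathbb P(\hat\mu_-\le\mu^*)-(1-\alpha)\big|\ge c_MT^{-(\beta-2)/2}.$$

*(b) There is $\eta>0$, depending only on $\alpha$, such that the following holds for all large $T$. If a confidence interval $\mathcal C$ has expected length at most $(2z+\eta)\sigma/\sqrt T$ for all $\mu\in\mathcal F$, then*
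$$\sup_{\mu\in\mathcal F}\big|\mathbb P(\mu^*\in\mathcal C)-(1-\alpha)\big|\ge cT^{-(\beta-2)}.$$

**Remark 2.** Taking $\alpha=1/2$ and $\hat\mu_-=\hat\mu$ in part (a) bounds $d_K$ from below for every uniformly $\sqrt T$-consistent estimator, whatever positive standard error it reports. Theorem 4 does not require a normal approximation, so it also covers bootstrap intervals. The hard functions in Theorems 2 and 4 are infinitely differentiable, and they depend on $T$.

## 4. Conclusion

For smooth, strongly convex objectives under Gaussian noise, insisting on the oracle's standard error forces a slow CLT, and we have found its exact rate. A vanishing relative increase in the standard error gives much better coverage, which we have determined up to logarithms.

Both algorithms are randomized. The logarithmic factors in Algorithm 2 are large, and we make no claim about performance at practical sample sizes. The exact logarithms and the trade-off between the two regimes remain open.

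## Appendix

### A. Proofs of the upper bounds

By Taylor's theorem, the remainder $R_\theta(x)=\mu(\theta+x)-\mu(\theta)-P_{v(\theta)}(x)$ satisfies
$$|R_\theta(x)|\le C\|x\|^\beta,\qquad\|\nabla^2R_\theta(x)\|\le C\|x\|^{\beta-2}.\tag{2}$$
The weights $W_a$ are exact on polynomials, and the noise is sub-Gaussian. Hence $\hat D_a=\hat D_a(\theta;h,m)$ satisfies, for all $p\ge1$,
$$|\mathbb E\hat D_a-v_a(\theta)|\le Ch^{\beta-|a|},\qquad\|\hat D_a-\mathbb E\hat D_a\|_{L^p}\le C\sqrt{p/m}\;h^{-|a|}.\tag{3}$$

**Lemma 1.** *Pilot$(m)$ uses a deterministic number of samples, at most $Cm$. With $h=h(m)$, for all $p\ge1$,*
$$\|\hat\theta-\theta^*\|_{L^p}\le C\sqrt p\,h^q,\qquad\|\tilde v_a-v_a(\hat\theta)\|_{L^p}\le C\sqrt p\,h^{\beta-|a|}.$$

**Proof.** The cost bound follows from $\sum_tn_t\le Cm$. Since $\gamma I_d\preceq\nabla^2\mu\preceq dLI_d$, an exact projected gradient step contracts the distance to $\theta^*$ by the factor $\rho$. By (3), the gradient error at step $t$ has $L^p$ norm at most $C\sqrt p\,n_t^{-q/(2\beta)}$. Therefore
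$$\|\hat\theta-\theta^*\|_{L^p}\le\rho^k\sqrt d+C\sqrt p\sum_{t=1}^k\rho^{k-t}(m\rho^{k-t})^{-q/(2\beta)}\le C\sqrt p\,m^{-q/(2\beta)}.$$
The last claim is (3), applied conditionally on $\hat\theta$. ∎

**Proof of Theorem 1.** Write $\varepsilon=\varepsilon_T$. The definitions give
$$h_j^{\beta-2}\le C\varepsilon,\qquad\sqrt T\,h_j^{2q}\asymp\sqrt\varepsilon\,2^{-jq/\beta},\qquad2^{Jq/\beta}\asymp\varepsilon^{-1/2},\qquad1+\lambda_j\le\pi_j^{-1}\le C2^{\nu j}.\tag{4}$$
Because $1<\nu<2q/\beta$, it follows that for large $T$ and all $j\le J$,
$$m_J\le C\varepsilon^{1-\beta/(2q)}T=o(T),\qquad h_j^{\beta-2}/\pi_j\le C\varepsilon^{1-\nu\beta/(2q)}\le T^{-c}.\tag{5}$$
In particular, $N\ge T/2$. By Lemma 1 and Markov's inequality, a reset has probability at most $(C\sqrt p\,T^{-c})^p$ for every $p$, which is negligible.

Let $B$ be the conditional mean of $\hat\mu-\mu^*$ given steps 1–3. Using $\theta'$ as it was before any reset, define
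$$B_0=(1+\lambda_j)(\mu(\hat\theta)-\mu^*)-\lambda_j(\mu(\theta')-\mu^*).$$
On a reset, $|B|+|B_0|\le CT$, so resets contribute negligibly to the moments below.

Without a reset, $B=B_0+B_1$, where
$$B_1=r(x)+\lambda_jr(\theta')-(1+\lambda_j)r(\hat\theta),\qquad r(\theta)=\mu(\theta)-P_{\tilde v}(\theta-\hat\theta).$$
Set $B_1=0$ on a reset. Since $x+\lambda_j\theta'=(1+\lambda_j)\hat\theta$, the affine part of $r$ cancels. Both $x$ and $\theta'$ lie within $h_j$ of $\hat\theta$, so
$$|B_1|\le\pi_j^{-2}\|\hat\theta-\theta'\|^2\sup_{\|\theta-\hat\theta\|\le h_j}\|\nabla^2r(\theta)\|.$$
By (2) and Lemma 1, the supremum has $L^4$ norm at most $Ch_j^{\beta-2}$. Also, $\mu(\theta)-\mu^*\le C\|\theta-\theta^*\|^2$. Conditionally on $j$, we obtain
$$\|B_0\|_{L^2}\le Ch_j^{2q}/\pi_j,\qquad\|B_1\|_{L^2}\le Ch_j^{2q}h_j^{\beta-2}/\pi_j^2\le Ch_j^{2q}/\pi_j,$$
where the last step uses (5). Averaging over $j$ and using (4),
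$$T\,\mathbb EB^2\le C\varepsilon\sum_j2^{j(\nu-2q/\beta)}\le C\varepsilon,$$
$$\sqrt T\,\mathbb E|B_1|\le C\varepsilon^{3/2}\sum_{j\le J}2^{j(\nu-q/\beta)}\le C\varepsilon^{3/2}2^{Jq/\beta}\le C\varepsilon.$$

Let $g_j$ be the expected gap of Pilot$(m_j)$, and let $F_j=\sum_{i\le j}\pi_i$. The mean of $B_0$ telescopes:
$$\mathbb EB_0=F_0g_0+\sum_{j=1}^J(F_jg_j-F_{j-1}g_{j-1})=g_J\in[0,\,C\varepsilon/\sqrt T].$$
Thus $S=\sqrt TB/\sigma(\theta^*)$ satisfies $|\mathbb ES|+\mathbb ES^2\le C\varepsilon$.

The conditional variance of the standardized error is $V=T\sigma^2(x)/(N\sigma^2(\theta^*))$. It is bounded above and away from zero, and
$$\mathbb E|V-1|\le C\sum_j\pi_jm_j/T+C\,\mathbb E\|x-\theta^*\|\le C\varepsilon+C\sum_jh_j^q\le C\varepsilon.$$
The standardized mean squared error is therefore $\mathbb EV+\mathbb ES^2\le1+C\varepsilon$.

Finally, the Berry–Esseen theorem shows that the conditional distribution function of the standardized error is
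$$\Phi\Big(\frac{y-S}{\sqrt V}\Big)+O(T^{-1/2})=\Phi(y)-S\varphi(y)+O\big(S^2+|V-1|+T^{-1/2}\big),$$
uniformly in $y$. Taking expectations finishes the proof, since $T^{-1/2}\le\varepsilon$. ∎

We turn to Algorithm 2. Let $\mathcal E$ be the event that $\|\hat\theta-\theta^*\|\le\Lambda h^q$ and $|\tilde v_a-v_a(\hat\theta)|\le\Lambda h^{\beta-|a|}$ for all $a$. Lemma 1, with $p$ a small multiple of $\Lambda^2$, shows that its complement has negligible probability.

Write $g=\mu(\hat\theta)-\mu^*$ and $e=v(\hat\theta)-\bar v$. The set $\mathcal K$ is a product over degrees, and it contains $v(\hat\theta)$ with its linear part removed. Projection therefore does not increase the Euclidean error in any degree of at least two. The linear part of $e$ is $\nabla\mu(\hat\theta)$. Hence, on $\mathcal E$,
$$|e_a|\le C\Lambda h^{\beta-|a|}\quad\text{for all }a.\tag{6}$$

**Lemma 2.** *The derivatives of $\Psi$ in (1) are bounded on $\mathcal K$. On $\mathcal E$,*
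$$g=-\sum_{(a_1,\dots,a_k)\in\mathcal A}\frac{\partial_{a_1}\cdots\partial_{a_k}\Psi(\bar v)}{k!}\,e_{a_1}\cdots e_{a_k}+\widetilde O(h^{\beta q}).$$

**Proof.** By compactness, there are a ball around the origin and a convex neighborhood $\mathcal U$ of $\mathcal K$ with the following property. For $v\in\mathcal U$, the polynomial $P_v$ is $\gamma/2$-strongly convex on the ball and has an interior minimizer $x(v)$, with $\|x(v)\|\le2\|\nabla P_v(0)\|/\gamma$. By the implicit function theorem, $\Psi(v)=P_v(x(v))$ is smooth. After shrinking $\mathcal U$, its derivatives through order $\ell+2$ are bounded.

On $\mathcal E$ and for large $T$, we have $v(\hat\theta)\in\mathcal U$. Both $\theta^*-\hat\theta$ and $x(v(\hat\theta))$ have norm at most $C\Lambda h^q$. Comparing the two minima by (2) gives
$$g=-\Psi(v(\hat\theta))+\widetilde O(h^{\beta q}).$$

For $0<t\le1$, define $v^{[t]}_a=t^{|a|-2}v_a$. This map sends $\mathcal K$ into itself, and $P_{v^{[t]}}(x)=t^{-2}P_v(tx)$. Thus $\Psi(v)=t^2\Psi(v^{[t]})$ whenever both vectors lie in $\mathcal U$. Differentiating at $\bar v$,
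$$\partial_{a_1}\cdots\partial_{a_k}\Psi(\bar v)=t^{\,2-2k+\sum_r|a_r|}\,(\partial_{a_1}\cdots\partial_{a_k}\Psi)(\bar v^{[t]}).\tag{7}$$
Letting $t\to0$ shows that this derivative vanishes unless $\sum_r|a_r|\le2k-2$. In particular, it vanishes for $k=0$ and $k=1$.

Now take $t=h$. By (6), $\|e^{[h]}\|\le C\Lambda h^{\beta-2}$. Expand $\Psi(v(\hat\theta))=h^2\Psi(\bar v^{[h]}+e^{[h]})$ through order $\ell+1$. By (7), the terms are those in the statement. The remainder is $\widetilde O(h^{2+(\beta-2)(\ell+2)})$, and its exponent is at least $2+(\beta-2)(\beta+1)=\beta q$. ∎

**Proof of Theorem 3.** For large $T$ we have $0\le I\le C\Lambda$, so (1) contains $O(\Lambda^{\ell+1})$ products. Steps 1 and 2 use $O(\Lambda^{\ell+4}m)=O(T/\Lambda)$ samples. From now on, condition on a pilot outcome in $\mathcal E$.

*Bias of $\hat g$.* Let $\Delta_{a,i}=\mathbb E\hat\Delta_{a,i}$. By (3) and (6), $\sum_{i\ge0}\Delta_{a,i}=e_a$, and
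$$|\Delta_{a,i}|\le C\Lambda(2^{-i}h)^{\beta-|a|},\qquad|\hat\Delta_{a,i}|\le C\Lambda h^\beta(2^{-i}h)^{-|a|}.$$
The second bound holds outside an event of negligible probability, and also in $L^2$.

Fix a tuple in $\mathcal A$. Each $|a_r|$ is at most $k-1$, and
$$\beta k-\sum_r|a_r|\ge\beta+(\beta-2)(k-1).$$
With $n=\sum_ri_r$, these facts give
$$\prod_r|\hat\Delta_{a_r,i_r}|\le C\Lambda^kh^\beta(2^nh^{\beta-2})^{k-1},\qquad\prod_r|\Delta_{a_r,i_r}|\le C\Lambda^kh^{\beta q}(2^nh^{\beta-2})^{k-1-\beta}.\tag{8}$$

By independence, $\mathbb E\hat g$ differs from the sum in Lemma 2 only through the terms with $n>I$. There are at most $(n+1)^{k-1}$ of them for each tuple and each $n$. Since $k-1\le\ell<\beta$, the second bound in (8) decays geometrically in $n$. Since $2^{I+1}h^{\beta-2}>\Lambda^{-3\ell-6}$, the omitted terms sum to $\widetilde O(h^{\beta q})$. Hence
$$\mathbb E\hat g=g+\widetilde O(T^{-q/2}).$$

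*Clipping.* The first bound in (8), summed over $n\le I$, gives
$$|\hat g|/s_0\le C\Lambda^{2\ell+2}\,\Lambda^{-3\ell-6}\,(T\Lambda/m)^{1/2}\le C\Lambda^{-2}.$$
This too holds outside an event of negligible probability, and in $L^2$. By Cauchy–Schwarz, clipping changes the mean negligibly. The mean $\vartheta$ of a clipped copy therefore satisfies
$$\delta:=g-s_0\vartheta=\widetilde O(T^{-q/2}).$$

*The law of $Z$.* Since $|yX_i|\le1/2$, the acceptance probability always lies in $[1/6,1]$. Its mean given $y$ is
$$\frac12\sum_{k=0}^\Lambda\frac{(\vartheta y)^k}{k!}=\frac12e^{\vartheta y}\big(1+O(1/\Lambda!)\big).$$
An accepted value thus has density proportional to $\varphi(y-\vartheta)(1+O(1/\Lambda!))$ on $[-\Lambda,\Lambda]$. All batches fail with probability at most $(5/6)^{\Lambda^2}$. So the law of $Z$ is within negligible total variation distance of $\mathcal N(\vartheta,1)$.

*Conclusion.* Up to negligible total variation,
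$$\hat\mu-\mu^*=\big(\bar Y-\mu(\hat\theta)\big)+s_0Z'+\delta,$$
where $Z'$ is standard normal and independent of the final sample.

Under Assumption 2′, this variable is exactly $\mathcal N(\delta,\mathrm{se}^2)$, and $\delta/\mathrm{se}=\widetilde O(T^{-(\beta-2)/2})$. A shift by $t$ changes the normal distribution function by $O(|t|)$ and the probability of $[-z,z]$ by $O(t^2)$. Averaging over the pilot proves (c).

Under Assumption 2, define $\mathrm{se}$ with $\sigma(\hat\theta)$ in place of $\sigma$. The Berry–Esseen theorem adds $O(T^{-1/2})$ to the bound on $d_K$. By Bernstein's inequality, $|\hat\sigma^2-\sigma^2(\hat\theta)|\le\Lambda/\sqrt T$ outside an event of negligible probability. Replacing $\mathrm{se}$ by $\widehat{\mathrm{se}}$ therefore adds $O(\Lambda/\sqrt T)$, which proves (b). The same estimate, Lemma 1 and $N=T-O(T/\Lambda)$ give (a). ∎

### B. Proofs of the lower bounds

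We take $\sigma=1$. For general $\sigma$, multiply the perturbation $bG$ and the shift $u$ below by $\sigma$, and measure all outcomes in units of $\sigma$; only constants change.

Let $x=\theta-(\frac12,\dots,\frac12)$ and $\mu_0=\|x\|^2/2$. Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ on the ball of radius $1/2$ and vanishes outside the unit ball. For $0<w\le1/4$, define
$$\psi=x_1\zeta(x/w),\qquad G=1-\zeta(x/w)+\|x/w\|^2\zeta(x/w).$$
Then $0\le G\le1$ and $\psi^2\le w^2G$.

The derivatives of order $k$ of $G$ and $\psi/w$ are $O(w^{-k})$, and the Hölder constants in Assumption 1 are $O(w^{-\beta})$. So there is $c_0\in(0,1/8]$ such that $\mu_0+u+f\in\mathcal F$ for every real $u$ and every $f$ of either form
$$f=bG\quad(0\le b\le c_0w^\beta),\qquad f=s^2/2-s\psi\quad(|s|\le c_0w^q).\tag{9}$$
The minimizers are $x=0$ and $x=(s,0,\dots,0)$, respectively. In both cases the optimal value is $u$.

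Draw $u\sim\mathcal N(0,1)$. Let $H$ record the seed, the queries $\theta_t$ and the outcomes $y_t$. Let $\mathbb P_f$ be the joint law of $(u,H)$ under the objective $\mu_0+u+f$. Each query is a function of the seed and the past, so completing the square gives
$$u\mid H\sim\mathcal N\Big(\bar r-\bar f,\frac1{T+1}\Big),\qquad\bar r=\frac{\sum_t(y_t-\mu_0(\theta_t))}{T+1},\qquad\bar f=\frac{\sum_tf(\theta_t)}{T+1}.\tag{10}$$
Let $\mathbb Q_f$ be the measure whose density is the minimum of the densities of $H$ under $\mathbb P_0$ and $\mathbb P_f$.

**Lemma 3.** *If $A$ is determined by $H$ and $\sum_tf(\theta_t)^2\le\delta^2$ on $A$, then $\mathbb Q_f(A)\ge\mathbb P_0(A)-\delta/2$.*

**Proof.** Let $\mathbb P'$ be the law under which $f(\theta_t)$ is added to the $t$-th outcome only if $\sum_{i\le t}f(\theta_i)^2\le\delta^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P')\le\delta^2/2$. By Pinsker's inequality, the total variation distance is at most $\delta/2$. Finally, $\mathbb P'$ and $\mathbb P_f$ agree on subsets of $A$. ∎

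**Proof of Theorem 2.** Take $w=T^{-1/(3\beta-2)}$ and $n=w^{-2\beta}$. Then $n=\varepsilon_TT$ and $Tw^{4q}=\varepsilon_T$. The sum $Q=\sum_tG(\theta_t)$ measures how much the procedure explores. Define
$$A_0=\{Q\le n\},\qquad A_k=\{2^{k-1}n<Q\le2^kn\},\qquad p_k=c_02^{-k/3}\quad(k\ge1).$$
Since $\sum_{k\ge1}p_k<1/2$, one of the two cases below occurs. In each we choose a function $f$ and an event $A$, and write $D=(T+1)\bar f^2$.

*Case 1: $\mathbb P_0(A_k)\ge p_k$ for some $k\ge1$.* Take $A=A_k$ and $f=bG$, with $b=p_k(2^kn)^{-1/2}\le c_0w^\beta$. On $A$,
$$\sum_tf(\theta_t)^2\le b^2Q\le p_k^2,\qquad D=\frac{b^2Q^2}{T+1}\ge\frac{p_k^22^k\varepsilon_T}8.$$
Lemma 3 gives $\mathbb Q_f(A)\ge p_k/2$. Hence $\int_AD\,d\mathbb Q_f\ge c_0^3\varepsilon_T/16$.

*Case 2: $\mathbb P_0(A_0)\ge1/2$.* Choose the sign of $s=\pm c_0w^q$ so that $A=A_0\cap\{s\sum_t\psi(\theta_t)\le0\}$ has $\mathbb P_0(A)\ge1/4$. Take $f=s^2/2-s\psi$. On $A$,
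$$\sum_tf(\theta_t)^2\le\frac{Ts^4}2+2s^2w^2n\le\frac1{16},\qquad D\ge\frac{T^2s^4}{4(T+1)}\ge\frac{c_0^4\varepsilon_T}8.$$
Lemma 3 gives $\mathbb Q_f(A)\ge1/8$.

In both cases $\int_AD\,d\mathbb Q_f\ge c\varepsilon_T$. Moreover, $D\le\sum_tf(\theta_t)^2\le1$ on $A$.

By (10), given $H$, the variable $\sqrt{T+1}(\hat\mu-u)$ is normal with variance one under both $\mathbb P_0$ and $\mathbb P_f$. The two means differ by $\sqrt D$, so one of them has square at least $D/4$. For a standard normal $Z$ and $z'=z\sqrt{1+1/T}$,
$$\mathbb E(y+Z)^2=1+y^2,\qquad\mathbb P(|y+Z|\le z')\le\mathbb P(|Z|\le z')-c\min(y^2,1).$$
Both laws of $H$ dominate $\mathbb Q_f$. Under the mixture $(\mathbb P_0+\mathbb P_f)/2$, we therefore have
$$(T+1)\,\mathbb E(\hat\mu-u)^2\ge1+c\varepsilon_T,\qquad\mathbb P\big(|\hat\mu-u|\le z/\sqrt T\big)\le1-\alpha+C/T-c\varepsilon_T.$$
This mixture averages over members of $\mathcal F$ with $\mu^*=u$, and $1/T=o(\varepsilon_T)$. The theorem follows. ∎

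**Proof of Theorem 4.** Let $A$ be the coverage event, $\{\hat\mu_-\le u\}$ or $\{u\in\mathcal C\}$. Let $\Delta$ be the worst-case coverage error. Then $|\mathbb P_f(A)-(1-\alpha)|\le\Delta$ for every $f$ in (9).

*A curve along which the optimal value is constant.* Fix $\kappa\in(0,1]$, to be chosen below. Take $w=\sqrt\kappa\,T^{-1/4}$ and $s=\sqrt2\,\tau T^{-1/4}$. The second family in (9) becomes
$$f_\tau=T^{-1/2}(\tau^2-\tau\chi),\qquad\chi=\sqrt2\,T^{1/4}\psi,\qquad|\chi|\le\sqrt{2\kappa}.$$
It is admissible for $|\tau|\le\tau_0:=c_0\kappa^{q/2}T^{-(\beta-2)/4}/\sqrt2$.

Under $\mathbb P_0$, write $\xi_t=y_t-\mu_0(\theta_t)-u$ and
$$U=\frac1{\sqrt T}\sum_t\xi_t,\qquad X=\frac1{\sqrt T}\sum_t\chi(\theta_t)\xi_t,\qquad\chi_k=\frac1T\sum_t\chi(\theta_t)^k.$$
Then $U$ is standard normal, and successive conditioning gives $\mathbb E_0e^{tX}\le e^{\kappa t^2}$. The likelihood ratio is
$$\frac{d\mathbb P_{f_\tau}}{d\mathbb P_0}=\exp\Big(-\tau X+\tau^2\big(U-\tfrac12\chi_2\big)+\tau^3\chi_1-\tfrac12\tau^4\Big).$$
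Its Taylor coefficients of $\tau^2$ and $\tau^4$ are
$$U+\tfrac12(X^2-\chi_2)\qquad\text{and}\qquad\tfrac12\big(U-\tfrac12\chi_2\big)^2-\tfrac12-X\chi_1+\tfrac12X^2\big(U-\tfrac12\chi_2\big)+\tfrac1{24}X^4.$$
In $L^1(\mathbb P_0)$, these equal $U+O(\kappa)$ and $(U^2-1)/2+O(\kappa)$. The sub-Gaussian bounds also show that the fifth derivative in $\tau$ is bounded in $L^1$ for $|\tau|\le1$. All these constants are absolute.

It follows that $\mathbb P_{f_\tau}(A)-(1-\alpha)$ is a quartic in $\tau$ plus $O(|\tau|^5)$. This quartic is bounded by $\Delta+C\tau_0^5$ on $[-\tau_0,\tau_0]$. By equivalence of norms on quartics, its coefficient of $\tau^k$ is at most $C(\Delta+\tau_0^5)/\tau_0^k$ in absolute value.

Put $Z=\sqrt{T+1}(\bar r-u)=(\sqrt T\,U-u)/\sqrt{T+1}$. Under $\mathbb P_0$, it is standard normal and independent of $H$ by (10), and $\|Z-U\|_{L^2}\to0$. We conclude that
$$\big|\mathbb E_0[Z\mathbf 1_A]\big|\le C\Big(\frac\Delta{\tau_0^2}+\kappa\Big)+o(1),\qquad\big|\mathbb E_0[(Z^2-1)\mathbf 1_A]\big|\le C\Big(\frac\Delta{\tau_0^4}+\kappa\Big)+o(1).\tag{11}$$

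*Part (a).* Let $R=\sqrt{T+1}(\bar r-\hat\mu_-)$, a function of $H$. Then $A=\{Z\le R\}$ and $\mathbb P_0(|R-Z|\le2M)\ge1/2$. Thus $\mathbb P_0(|R|\le2M+2)\ge1/4$, and
$$\big|\mathbb E_0[Z\mathbf 1_A]\big|=\mathbb E_0\varphi(R)\ge\varphi(2M+2)/4.$$
For $\kappa$ small in terms of $M$, the first bound in (11) forces $\Delta\ge c_MT^{-(\beta-2)/2}$.

*Part (b).* We may assume $\Delta\le\eta$. Define
$$p(y)=\mathbb P_0(A\mid Z=y)=\mathbb P_0\big(\bar r-y/\sqrt{T+1}\in\mathcal C\big),\qquad p_*=\mathbf 1_{[-z,z]}.$$
The coverage condition gives $\int p\varphi\ge1-\alpha-\eta$. Fubini's theorem gives $\int p=\sqrt{T+1}\,\mathbb E_0|\mathcal C|\le2z+2\eta$ for large $T$. Since $0\le p\le1$, the functions $p_*-p$ and $\varphi-\varphi(z)$ have the same sign. Therefore
$$\int|p_*-p|\,|\varphi-\varphi(z)|=\int(p_*-p)(\varphi-\varphi(z))\le3\eta.$$

The set $\{y:\big||y|-z\big|\le\sqrt\eta\}$ has measure at most $4\sqrt\eta$. Outside it, $|\varphi-\varphi(z)|\ge c\sqrt\eta$ when $\eta$ is small. Hence $\int|p_*-p|\le C\sqrt\eta$, with $C$ depending only on $\alpha$, and
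$$\mathbb E_0[(Z^2-1)\mathbf 1_A]=\int_{-z}^z(y^2-1)\varphi(y)\,dy+O(\sqrt\eta)=-2z\varphi(z)+O(\sqrt\eta).$$
For $\eta$ and $\kappa$ small in terms of $\alpha$, the second bound in (11) forces $\Delta\ge c\tau_0^4$, which has order $T^{-(\beta-2)}$. ∎
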